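\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\pa}{\mathit{pa}}
\newcommand{\fa}{\mathit{fa}}
\newcommand{\An}{\mathit{An}}
\newcommand{\inp}{\mathit{in}}
\newcommand{\kn}{\models_{\mathrm{kn}}}
\newcommand{\pr}{\models_{\mathrm{pr}}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Implication between Secrecy Statements on a Dependency Graph:\\
Decidable for Knowledge, Undecidable for Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Epistemic model checkers analyze protocols such as the Dining Cryptographers by treating random choices as nondeterministic. Van der Meyden has shown that independence reasoning for Bayesian nets carries over to the resulting dependency graphs. This paper asks whether the two readings of a dependency graph allow the same secrets to be kept. A \emph{secrecy statement} says that a set of variables has the same possible values, or exactly the same distribution, under two given inputs. We study implication between such statements, over all models of a given directed acyclic graph with finite domains of arbitrary size. In the nondeterministic reading, implication has a complete calculus and is decidable, for every graph. In the probabilistic reading it is undecidable, already for the six-vertex graph of three cryptographers who share independent pairwise keys and make one announcement each. For protocols of this form over an arbitrary key-sharing graph, the two implication relations coincide exactly when the key-sharing graph is a forest.
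\end{abstract}

\section{Introduction}

Security protocols are a standard application of epistemic model checking. In this application a coin flip is modelled as a nondeterministic choice, and a secret counts as kept when the observer cannot rule out any of its values. Van der Meyden \cite{vdM} unfolds a protocol into a directed acyclic graph (dag) of variables, each tied to its parents by a relation. Such a structure is the relational counterpart of a Bayesian net, and he uses d-separation to remove variables before model checking. He also remarks that discrete knowledge tends to be more tractable than probability.

Two questions arise. First, d-separation finds only the independencies that hold in every model of a graph. The anonymity of Chaum's Dining Cryptographers protocol \cite{Chaum} is not one of these, since it comes from cancellation of keys. What follows from the graph \emph{together with} such secrecy properties? This is the question faced by a protocol designer, who has a fixed pattern of communication and wants to reveal one thing while hiding others.

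Second, does the answer depend on whether choices are nondeterministic or random? A particular protocol can of course pass the nondeterministic test and leak information statistically. But one might hope that it could always be repaired, by choosing better probabilities, longer keys or different messages on the same graph.

We answer both questions for \emph{secrecy statements}, which say that a set of variables looks the same under two given inputs. The graph and the finite sets of inputs are given. The variables may have any finite domains, and probabilistic secrecy means exact equality of distributions. The results are the following.

\begin{enumerate}
\item In the nondeterministic reading, a calculus with one nontrivial rule is complete for implication between secrecy statements, on every dag (Theorem~\ref{thm:complete}). Implication is therefore decidable, and for a fixed dag the time is polynomial in the number of inputs. The proof constructs one finite protocol that keeps the required secrets in every run, and in some run for each input gives every observer all the knowledge of the input that those secrets permit. Such runs can be given probability arbitrarily close to $1$.

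\item In the probabilistic reading, implication is undecidable on the dag of Chaum's three-agent protocol (Theorem~\ref{thm:undec}). It is likewise undecidable whether a given variant of Chaum's problem has an error-free, perfectly anonymous solution on this dag.

\item For protocols in which agents share independent keys along the edges of a graph and make one simultaneous announcement each, the readings agree if the graph is a forest. If it has a cycle they differ, and the probabilistic one is undecidable (Theorem~\ref{thm:forest}).
\end{enumerate}

So repair is not always possible. We give a five-letter variant of Chaum's problem in which a nondeterministically anonymous protocol can reveal the answer, whereas the announcements of any perfectly anonymous protocol are independent of the inputs. The contrast between the first two results is absent for unrestricted conditional independence statements, whose implication problem is undecidable in both readings \cite{Herrmann,KY,Li}.

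The remaining sections are arranged as follows. Section~\ref{sec:background} gives definitions, and Section~\ref{sec:dc} applies them to the Dining Cryptographers. Section~\ref{sec:calculus} presents the calculus, and Section~\ref{sec:complete} proves it complete. Section~\ref{sec:undec} proves undecidability. Section~\ref{sec:example} contains the five-letter example, and Section~\ref{sec:keys} treats general key-sharing graphs. Section~\ref{sec:concl} discusses earlier work and open problems.

\section{Background: Secrecy Statements}\label{sec:background}

\subsection{Structured Models and Bayesian Nets}

Fix a finite dag with vertex set $V$, listed in a topological order. We write $\pa(v)$ for the parents of $v$, and call $\fa(v)=\{v\}\cup\pa(v)$ the \emph{family} of $v$. For $C\subseteq V$, let $\fa(C)$ be the union of the families of its members, and let $\An(C)$ consist of $C$ and its ancestors. A set $D$ is \emph{ancestral} if $\An(D)=D$.

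Each vertex $v$ has a finite nonempty set $X_v$ of local inputs, which is a singleton if $v$ takes no input. An \emph{input} is an element of $X=\prod_v X_v$. We write $x_C$ for the restriction of $x$ to $C$, and $z[x_C]$ for the result of overwriting $z_C$ by $x_C$. An input variable read by several vertices is modelled by giving each of them a copy, and mentioning only inputs in which the copies agree. Initial conditions are handled in the same way.

The following definition is that of \cite{vdM}, with inputs made explicit. A \emph{structured model} gives each vertex $v$ a finite nonempty domain and, for each $\xi\in X_v$, a set of allowed assignments to $\fa(v)$, called \emph{tuples}. For each $\xi$, every assignment to $\pa(v)$ must extend to an allowed tuple. A \emph{run} $r$ consists of an input $\inp(r)$ and an assignment to $V$ all of whose tuples are allowed under that input. An assignment to $O\subseteq V$ is \emph{possible under $x$} if it occurs in a run with input $x$. Note that an assignment to an ancestral set is possible as soon as the tuples of that set are allowed.

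A \emph{Bayesian net} also has finite domains, but gives for each $v$ and $\xi\in X_v$ a conditional distribution of $v$ given $\pa(v)$. For each input $x$, the product of these is a distribution $\Pr_x$ on assignments to $V$.

\subsection{Secrecy and Implication}

\begin{definition}
A \emph{secrecy statement} has the form $O:x\approx x'$, where $O\subseteq V$ and $x,x'\in X$. A structured model satisfies it if the same assignments to $O$ are possible under $x$ and under $x'$. A Bayesian net satisfies it if $\Pr_x$ and $\Pr_{x'}$ have the same marginal on $O$.
\end{definition}

Suppose agent $i$ observes $O$, together with some local inputs on which $x$ and $x'$ agree. Then a structured model satisfies $O:x\approx x'$ just when the epistemic formula
\[
(x\Rightarrow\neg K_i\neg x')\land(x'\Rightarrow\neg K_i\neg x)
\]
holds in all its runs, where $x$ stands for ``the input is $x$''.

For a set $\Sigma$ of secrecy statements, we write $\Sigma\kn s$ if every structured model of $\Sigma$ satisfies the statement $s$. We write $\Sigma\pr s$ if every Bayesian net satisfying $\Sigma$ does. Thus $O:x\approx x'$ fails to be implied just when some protocol on the dag keeps the secrets in $\Sigma$, and yet gives an observer of $O$ some ability to tell $x$ from $x'$.

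The \emph{product} of structured models runs them side by side on the same input. It satisfies every secrecy statement that all its factors satisfy.

\section{Example: Dining Cryptographers}\label{sec:dc}

A \emph{key-sharing graph} is a finite simple graph whose vertices are agents. Its dag has a root for each edge, called a \emph{key}, which takes no input. For each agent $i$ it has a vertex $a_i$, the \emph{announcement} of $i$, which takes the input of $i$ and has the keys of $i$ as parents. We list the keys before the announcements.

Chaum's three cryptographers form a triangle. There are keys $k_1,k_2,k_3$, and $a_i$ has parents $k_{i-1},k_i$, with indices modulo $3$. An outsider observes $O_0=\{a_1,a_2,a_3\}$, and agent $i$ observes $O_i=O_0\cup\{k_{i-1},k_i\}$.

Let each agent have inputs in a finite set $P$, and let $F\subseteq P^3$. Define
\[
\Sigma_F=\{\,O_i:t\approx t' \mid i\in\{1,2,3\},\ t,t'\in F,\ t_i=t'_i\,\}.
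\]
These statements say that, under the initial condition $F$, the observations of each agent are conditionally independent of the input, given that agent's own input. In Chaum's problem, $F=\{100,010,001\}$ says that exactly one cryptographer paid, and $\Sigma_F$ says that the payer is anonymous. The announcements must distinguish $F$ from the input $000$. We will consider the same problem for other sets $F$.

\section{A Calculus for Secrecy}\label{sec:calculus}

\subsection{Districts}

Let $D$ be ancestral and $O\subseteq D$. Link two vertices of $D$ when their families share a vertex outside $O$. The connected components are the \emph{districts} of $(D,O)$. They are essentially the c-components of Tian and Pearl \cite{TP}. A district $C$ has \emph{interior} $J=C\setminus O$ and \emph{boundary} $B=\fa(C)\cap O$. We call any pair $(C,J)$ obtained in this way, for some $O$, a \emph{piece} of $D$. The following properties are immediate.
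\begin{itemize}
\item $\fa(C)$ is the disjoint union of $J$ and $B$.
\item Every vertex of $D$ whose family meets $J$ belongs to $C$.
\item $C$ is connected by links through $J$.
\end{itemize}
Conversely, a nonempty $C\subseteq D$ and a set $J\subseteq C$ with the last two properties form a piece, by taking $O=D\setminus J$.

\subsection{The Rules}

We write $\Sigma\vdash s$ if $s$ is derivable from $\Sigma$ by the following rules.
\begin{enumerate}
\item[R0.] $\emptyset:x\approx x'$ for all $x,x'$.
\item[R1.] For each $O$, the relation $\approx$ is reflexive, symmetric and transitive.
\item[R2.] From $O:x\approx x'$ infer $O':x\approx x'$, for $O'\subseteq O$.
\item[R3.] Let $v$ be the last vertex of $O$, and let $C$ be its district in $(\An(O),O)$, with boundary $B$. If $z_C=x_C$ and $z'_C=x'_C$, then
\[
\frac{O\setminus\{v\}:z\approx z'\qquad B\setminus\{v\}:z\approx x\qquad B:x\approx x'}{O:z\approx z'}.
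\]
\end{enumerate}
In R3, the third premise says that $C$ hides the difference between $x_C$ and $x'_C$ in one context. The second says that, before $v$ is produced, the boundary of $C$ looks the same in the context $z$. So $C$ must hide the difference there too.

\begin{proposition}\label{prop:sound}
If $\Sigma\vdash s$, then $\Sigma\kn s$ and $\Sigma\pr s$.
\end{proposition}

\begin{proof}
Only R3 needs an argument. Let $J$ be the interior of $C$. On a directed path from a vertex of $J$ to $O$, the first vertex in $O$ belongs to $C$, and hence to $B$. So $C\subseteq\An(B)$. It follows that $C$ is also the district of $v$ in $(\An(B),B)$, with the same interior and boundary. Moreover, $v$ is last in $B$. What we prove about $O$ therefore applies also to $B$. Since $v$ has no child in $\An(O)$, the families of vertices in $\An(O)\setminus C$ avoid $J\cup\{v\}$.

In a structured model, let $R(z_C)$ be the set of assignments to $B$ that extend over $J$ so that all tuples of $C$ are allowed under $z_C$. An assignment $o$ to $O$ is possible under $z$ iff $o_{O\setminus\{v\}}$ is possible under $z$ and $o_B\in R(z_C)$. For the direction from right to left, take a run containing $o_{O\setminus\{v\}}$, restrict it to $\An(O)$, and overwrite it on $J\cup\{v\}$.

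Now let $o$ be possible under $z$. By the second premise and $z_C=x_C$, the assignment $o_B$ is possible under $x$. By the third it is possible under $x'$, so $o_B\in R(z'_C)$. By the first, $o$ is possible under $z'$. The premises also give $B\setminus\{v\}:z'\approx x'$, so the converse follows by symmetry.

In a Bayesian net, let $q(z_C,o_B)$ be the product of the conditional probabilities of the vertices of $C$, summed over $J$. Then $\Pr_z(o)$ is $q(z_C,o_B)$ times a factor that does not involve $o_v$. So $\Pr_z(o_v\mid o_{O\setminus\{v\}})$, when defined, is obtained by normalizing $q(z_C,o_B)$ over $o_v$. If $\Pr_z(o_{O\setminus\{v\}})>0$, the premises ensure that all the following are defined, and
\[
\Pr\nolimits_z(o_v\mid o_{O\setminus\{v\}})=\Pr\nolimits_x(o_v\mid o_{B\setminus\{v\}})
=\Pr\nolimits_{x'}(o_v\mid o_{B\setminus\{v\}})=\Pr\nolimits_{z'}(o_v\mid o_{O\setminus\{v\}}).
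\]
Together with the first premise, this gives the conclusion.
\end{proof}

\subsection{Derived Rules}

Fix $\Sigma$, and write $x\sim_O x'$ for $\Sigma\vdash O:x\approx x'$.

\begin{proposition}\label{prop:derived}
Let $D$ be ancestral.
\begin{enumerate}
\item If $z$ and $z'$ agree on $\An(O)$, then $z\sim_O z'$.
\item Let $(C,J)$ be a piece of $D$ with boundary $B$. Suppose that $x\sim_B x'$, that $z_C=x_C$, and that $z\sim_{B'}x$ for all $B'\subseteq B$ with $\An(B')\neq D$. Then $z\sim_{D\setminus J}z[x'_C]$.
\item Suppose $z\sim_O z'$ with $O\subseteq D$. Let $C_1,\dots,C_l$ be the districts of $(D,O)$, with interiors $J_1,\dots,J_l$. Put $z^0=z$ and $z^j=z^{j-1}[z'_{C_j}]$. Then $z^{j-1}\sim_{D\setminus J_j}z^j$ for each $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Use induction on $|O|$, applying R3 with $x=x'=z$.

(2) We derive $z\sim_O z[x'_C]$ for the initial segments $O$ of $D\setminus J$ in turn, starting with R0. Let $v$ be last in $O$, with district $C'$ and boundary $B'$ in $(\An(O),O)$. Note that $\An(O)\setminus O\subseteq J$. If $v\notin C$, then $C'=\{v\}$, and R3 applies with $z$ in the roles of both $x$ and $x'$. If $v\in C$, then $C'\subseteq C$ and $B'\subseteq B$. Since $v\notin\An(B'\setminus\{v\})$, we have $z\sim_{B'\setminus\{v\}}x$, and R3 applies with the given $x,x'$.

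(3) By induction and R2, we have $z^{j-1}\sim_O z$. The boundary of $C_j$ lies in $O$, and $z^{j-1}$ agrees with $z$ on $C_j$. Apply (2), with $z,z',z^{j-1}$ in the roles of $x,x',z$.
\end{proof}

\section{Completeness for Knowledge}\label{sec:complete}

\begin{theorem}\label{thm:complete}
For every dag, finite input sets and set $\Sigma$ of secrecy statements, one can construct a structured model with the following properties.
\begin{enumerate}
\item It satisfies every statement derivable from $\Sigma$.
\item Every input $z$ has a run such that, for all $O$ and $z'$, the values of $O$ in that run are possible under $z'$ only if $z\sim_O z'$.
\end{enumerate}
Consequently $\Sigma\kn s$ iff $\Sigma\vdash s$, and this can be decided in time polynomial in $2^{|V|}\cdot|X|$.
\end{theorem}

The difficulty is to keep the model finite. Each secrecy statement demands new runs. The tuples of these runs combine with earlier tuples in unintended ways, and the combinations create further demands. We use a finite group to ensure that every \emph{complete} combination is an intended run. We then use counters to meet the demands of \emph{partial} combinations, without creating new complete ones.

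\subsection{A Local-to-Global Property of Groups}

Groups act on the right. When a group $G$ has generators indexed by $S$, we write $G_T$ for the subgroup generated by $T\subseteq S$. The construction below is a known way to obtain groups whose relations survive deletion of generators \cite{ABJLMS,ABO}. Part (2) is the consequence that we need.

\begin{proposition}\label{prop:group}
Let $S$ be a finite indexed family of permutations of a finite set $W$. Let each $\sigma\in S$ have a nonempty \emph{support} $C(\sigma)$ in a finite set $I$, and suppose that permutations with disjoint supports commute. Then there is a finite group $G$, with generators indexed by $S$ and acting on $W$ by the given permutations, such that generators with disjoint supports commute and the following hold. Here $H_v$ is generated by the $\sigma$ with $v\notin C(\sigma)$.
\begin{enumerate}
\item $G_T\cap G_{T'}=G_{T\cap T'}$ for all $T,T'\subseteq S$.
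\item Let $h_v\in G$ for $v\in I$, and suppose $h_v^{-1}h_{v'}\in G_{S\setminus\{\sigma\}}$ whenever $v,v'\in C(\sigma)$. Then the cosets $h_vH_v$ have a common element.
\end{enumerate}
\end{proposition}

\begin{proof}
In $\prod_{T\subseteq S}\mathrm{Sym}(W)$, represent $\sigma$ by the element whose coordinate $T$ is $\sigma$ if $\sigma\in T$, and the identity otherwise. Let $G$ be the group these elements generate, acting on $W$ through coordinate $S$. Generators with disjoint supports commute.

Define $\pi_T(g)_{T'}=g_{T\cap T'}$. This homomorphism fixes the generators in $T$ and sends the others to $1$, so it retracts $G$ onto $G_T$. Also $\pi_T\pi_{T'}=\pi_{T\cap T'}$, which gives (1).

The hypothesis and conclusion of (2) are unaffected if all $h_v$ are multiplied on the left by one element, or if an $h_v$ is multiplied on the right by an element of $H_v$. List the subsets of $S$ in order of size. Using these operations, we arrange that $\pi_T(h_v)=1$ for all $v$, for each $T$ in turn. At $T=S$ this gives $h_v=1$ for all $v$, proving (2).

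The case $T=\emptyset$ is trivial. Suppose the sets before a nonempty $T$ have been treated, and put $b_v=\pi_T(h_v)$. Then
\begin{equation}\label{eq:killed}
\pi_{T'}(b_v)=1\quad\text{whenever }T\not\subseteq T'.
\end{equation}
Suppose first that $T$ splits into nonempty parts $T_1,T_2$ with all supports in $T_1$ disjoint from all supports in $T_2$. Then $b_v=\pi_{T_1}(b_v)\pi_{T_2}(b_v)=1$, and there is nothing to do.

Otherwise, let $\sigma\in T$ and $v,v'\in C(\sigma)$. The element $b_v^{-1}b_{v'}$ lies in $G_{T\setminus\{\sigma\}}$, so it is fixed by $\pi_{T\setminus\{\sigma\}}$, and equals $1$ by (\ref{eq:killed}). Since the supports in $T$ are connected by overlaps, $b_v$ has a constant value $b$ on their union. Replace every $h_v$ by $b^{-1}h_v(b_v^{-1}b)$. The right factor is $1$ for $v$ in the union, and lies in $G_T\subseteq H_v$ for other $v$. Now $\pi_T(h_v)=1$, and by (\ref{eq:killed}) the equations for earlier sets are preserved.
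\end{proof}

\subsection{Construction of the Model}

We build a model on each ancestral set $D$. Its inputs are the restrictions of inputs to $D$. By Proposition~\ref{prop:derived}(1), the relation $\sim_O$ is well defined on these when $O\subseteq D$. For each vertex and local input, some of the allowed tuples will be designated \emph{good}. A run is good if all its tuples are.

\begin{proposition}\label{prop:model}
For every ancestral $D$ there is a structured model $M_D$ on $D$ that has a good run, and satisfies the following for all $O\subseteq D$.
\begin{enumerate}
\item[(a)] If $x\sim_O x'$, then $M_D$ satisfies $O:x\approx x'$.
\item[(b)] If $r$ is good and $\inp(r)\sim_O z'$, then some good run with input $z'$ has the same values as $r$ on $O$.
\item[(c)] If a good run $r$ and an arbitrary run $r'$ have the same values on $O$, then $\inp(r)\sim_O\inp(r')$.
\end{enumerate}
\end{proposition}

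\begin{proof}
Note that (b), with $O=\emptyset$, gives a good run for every input. We use induction on $D$, the case $D=\emptyset$ being trivial. For each ancestral $D'\subsetneq D$, extend $M_{D'}$ to $D$ by one-element domains, with all new tuples good. Let $N$ be the product of these models, a tuple being good if it is good in each factor. Then $N$ has a good run and satisfies (a) and (b). It satisfies (c) when $\An(O)\neq D$. It remains to add the knowledge required when $\An(O)=D$.

\medskip\noindent\emph{The group.}
Let $W$ be the set of good runs of $N$. For a run $r$, let $r[C]$ consist of its inputs on $C$ and its values on $\fa(C)$.

Take a piece $(C,J)$ of $D$, and distinct $r,r'\in W$ that differ only in their inputs on $C$ and values on $J$, with $\inp(r)\sim_{D\setminus J}\inp(r')$. Let $\sigma$ be the map on $W$ that exchanges the data $r[C]$ and $r'[C]$ wherever they occur, and fixes other runs. It leaves the tuples outside $C$ unchanged and puts good tuples in $C$, so it is an involution of $W$. Put $C(\sigma)=C$ and $J(\sigma)=J$, and let $S$ be the family of all these maps. Maps with disjoint supports commute, since neither changes any data read by the other. Furthermore,
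\begin{equation}\label{eq:move}
\inp(w)\sim_{D\setminus J(\sigma)}\inp(w\sigma)\quad\text{for all }w\in W.
\end{equation}
Indeed, if $w[C]=r[C]$, then $w$ and $r$ agree on the boundary of $C$, so (c) for $N$ supplies the last hypothesis of Proposition~\ref{prop:derived}(2). The case $w[C]=r'[C]$ is symmetric.

Let $G$ and $H_v$ be given by Proposition~\ref{prop:group}, with $I=D$. For $u\in D$, let $L_u$ be generated by the $\sigma$ with $u\notin J(\sigma)$. Then $H_v\subseteq L_u$ whenever $u\in\fa(v)$. Fix $r_0\in W$ and put $r_g=r_0g$. The data $r_g[\{v\}]$ depend only on $gH_v$.

\medskip\noindent\emph{The model.}
Let $m=|D|+1$. A value of $u$ in $M_D$ consists of a value of $u$ in $N$ and a \emph{tag}. The tag is either $\bot$ or a pair $(\lambda_u,\Phi_u)$. Here the \emph{label} $\lambda_u$ is a coset $gL_u$, and $\Phi_u$ is a set of \emph{claims} $(v,g,c)\in D\times G\times\mathbb Z_m$ with $u\in\fa(v)$. Such a claim \emph{names} $v$. A vertex \emph{sees} the claims in the tags of its family, so it sees every claim that names it.

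A tuple for $v$ is allowed under $\xi$ if its $N$-part is allowed under $\xi$ and one of the following holds.
\begin{itemize}
\item The tag of $v$ is $\bot$.
\item No tag in $\fa(v)$ is $\bot$, and there is a coset $h_vH_v$, with $h_vL_u=\lambda_u$ for all $u\in\fa(v)$, for which $v$ is in one of two modes.
\begin{description}
\item[Honest:] $\xi$ and the $N$-part together equal $r_{h_v}[\{v\}]$, and $v$ sees no claim naming $v$.
\item[Free:] There is a \emph{counter} $c_v:G\to\mathbb Z_m$ such that each claim $(v,g,c)$ seen by $v$ has $c=c_v(g)$, and for each $g\in h_vH_v$, the vertex $v$ sees a claim of the form $(v',g,c_v(g)+1)$.
\end{description}
\end{itemize}
The tag $\bot$ is always available, so this is a structured model. The good tuples are the honest ones with all claim sets empty. In any run, the vertices whose tag is not $\bot$ form an ancestral set. When considering a run, we fix a coset and a mode for each of these vertices, and a counter for each free one. A free vertex places no further constraint on its input or $N$-part. In return, for each $g$ in its coset it must point to another vertex.

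\medskip\noindent\emph{Runs without $\bot$.}
Consider a run in which no tag is $\bot$. If the families of $v$ and $v'$ share a vertex $u\in J(\sigma)$, then $h_v^{-1}h_{v'}\in L_u\subseteq G_{S\setminus\{\sigma\}}$. Such links connect $C(\sigma)$, so Proposition~\ref{prop:group}(2) gives an element $g$ common to all $h_vH_v$.

If some $v$ is free, it sees a claim $(v',g,c_v(g)+1)$. Then $v'$ is free too, and $c_{v'}(g)=c_v(g)+1$. Repeating this gives $m$ vertices with distinct counter values at $g$, which is impossible. So all vertices are honest. Hence the input and $N$-part of the run form $r_g$, and its labels are $gL_u$.

In particular, the good runs are exactly the runs $R_g$, for $g\in G$, obtained from $r_g$ by adding the tags $(gL_u,\emptyset)$.

\medskip\noindent\emph{Proof of (c).}
If $\An(O)\neq D$, use (c) for $N$. If $\An(O)=D$, a run that agrees with $R_g$ on $O$ has no tag $\bot$. Its input is therefore $\inp(r_{g'})$ for some $g'$ with $g'L_u=gL_u$ for all $u\in O$. By Proposition~\ref{prop:group}(1), the element $g^{-1}g'$ is a product of generators $\sigma$ with $J(\sigma)\cap O=\emptyset$. By (\ref{eq:move}), $\inp(r_g)\sim_O\inp(r_{g'})$.

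\medskip\noindent\emph{Proof of (b).}
Let the good run be $R_g$, with input $z$. By Proposition~\ref{prop:derived}(3), we may assume that $O=D\setminus J$ for a piece $(C,J)$, and that $z'\neq z$ differs from $z$ only on $C$. By (b) for $N$, some $r'\in W$ with input $z'$ has the same values as $r_g$ outside $J$. The pair $r_g,r'$ defines a generator $\sigma$, which lies in $L_u$ for all $u\notin J$. So $R_{g\sigma}$ is the required run.

\medskip\noindent\emph{Proof of (a).}
Let $x\sim_O x'$, and take a run with input $x$. We turn it into a run with input $x'$ without changing its values on $O$. This suffices, by symmetry. First use (a) for $N$ to replace its $N$-part by a run of $N$ with input $x'$ and the same values on $O$.

Let $D^+$ be the set of vertices whose tag is not $\bot$. We repair each district $C$ of $(D^+,O\cap D^+)$, changing values only on its interior $J$. Changes to tags in $J$ affect no other district. They are also harmless to vertices outside $D^+$, whose tags remain $\bot$. Modes and cosets below refer to the original run.

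\smallskip\noindent
Case 1: all vertices of $C$ are honest, their cosets have a common element $g$, and no vertex of $J$ has a child in $D\setminus D^+$.

Then $(C,J)$ is a piece of $D$, with boundary $B\subseteq O$. The good run $r_g$ has an input $z$ with $z_C=x_C$, and it agrees on $B$ with the original $N$-part. By (c) for $N$ and Proposition~\ref{prop:derived}(2), we get $z\sim_{D\setminus J}z[x'_C]$. By (b), some $R_{g'}$ with input $z[x'_C]$ agrees with $R_g$ outside $J$. Copy its $N$-values and labels on $J$, leaving all claims as they were. Each $v\in C$ is now honest under $x'$, with coset $g'H_v$. No other tuple is affected.

\smallskip\noindent
Case 2: otherwise.

We keep the labels and cosets, and make all vertices of $C$ free by adding claims in $J$. This can be done separately for each $g\in G$. Call $v\in C$ \emph{settled} once $c_v(g)$ is defined and the conditions of the free mode hold at $g$. We first find a settled vertex.
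\begin{itemize}
\item If $C$ has free vertices, they are already settled.
\item If not, but $g\notin h_vH_v$ for some $v\in C$, settle this $v$ by putting $c_v(g)=0$.
\item In the remaining situation, since Case 1 fails, some $u\in J$ has a child $v'\in D\setminus D^+$. Settle $u$ by putting $c_u(g)=0$ and adding $(v',g,1)$ to $\Phi_u$.
\end{itemize}
While unsettled vertices remain, there are an unsettled $v$ and a settled $v'$ whose families share a vertex $u\in J$. Put $c_v(g)=c_{v'}(g)-1$ and add $(v',g,c_{v'}(g))$ to $\Phi_u$. No original claim names a formerly honest vertex, and every added claim naming a vertex of $C$ states its counter correctly. So this settles $v$ and unsettles nothing. In the end all vertices of $C$ are free, and their tuples are allowed under $x'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
The model $M_V$ has both properties, so it satisfies $\Sigma$ and refutes every underivable statement. Soundness is Proposition~\ref{prop:sound}. There are $2^{|V|}|X|^2$ statements, and the number of rule instances is polynomial in this quantity. So the closure of $\Sigma$ can be computed in the stated time.
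\end{proof}

\begin{corollary}\label{cor:amplify}
If $\Sigma\kn s$, then $\Sigma\pr s$. Moreover, for every $\varepsilon>0$ there is a structured model of $\Sigma$ with the following property. If each vertex chooses uniformly among its allowed values, then under each input $z$, with probability at least $1-\varepsilon$, the values of every set $O$ rule out all inputs $z'$ with $z\not\sim_O z'$.
\end{corollary}

\begin{proof}
The first part follows from Theorem~\ref{thm:complete} and Proposition~\ref{prop:sound}. For the second, take a product of sufficiently many copies of $M_V$. The copies choose independently, each has a good run with positive probability, and one good run suffices.
\end{proof}

The secrecy of this model is that of the nondeterministic reading. The uniform choices need not make it a Bayesian net satisfying $\Sigma$.

\section{Undecidability for Probability}\label{sec:undec}

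We now work on the dag of the triangle, and use two published results.
\begin{itemize}
\item (Mal'cev \cite{Malcev}) In a finitely generated group of invertible real matrices, every nonidentity element has nonidentity image in some finite quotient.
\item (Slobodskoi \cite{Slobodskoi}; see also \cite{BW}) No algorithm decides, given a finite group presentation and a word, whether the word has nonidentity image in some finite quotient of the presented group.
\end{itemize}

Let $P$ be a finite set with a distinguished element $e$ and an involution $p\mapsto\bar p$ fixing $e$. Call $F\subseteq P^3$ a \emph{table} if it is closed under cyclic rotation and contains $(e,p,\bar p)$ for all $p$. Let $\Gamma_F$ be the group with generators $P$, the relation $e=1$, and the relations $pqr=1$ for $(p,q,r)\in F$.

\begin{proposition}\label{prop:table}
For a table $F$ and $u\in P$, the following are equivalent.
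\begin{enumerate}
\item The element $u$ has nonidentity image in some finite quotient of $\Gamma_F$.
\item In some Bayesian net satisfying $\Sigma_F$, no triple of announcements has positive probability both under $(u,e,e)$ and under a member of $F$.
\item $\Sigma_F\not\pr O_0:(u,e,e)\approx(e,e,e)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (1) implies (2), we use Kilian's randomization of group products \cite{Kilian}. Let $\varphi$ be a homomorphism from $\Gamma_F$ to a finite group, with $\varphi(u)\neq1$. Choose the keys uniformly from that group, and on input $t$ let
\[
a_i=k_{i-1}^{-1}\,\varphi(t_i)\,k_i .
\]
Then $a_1a_2a_3$ is conjugate to $\varphi(t_1t_2t_3)$. It equals $1$ for $t\in F$ and differs from $1$ for $t=(u,e,e)$. For $t\in F$, given the keys of agent $i$, the announcement $a_i$ is determined by $t_i$, and the other two are uniform subject to $a_1a_2a_3=1$. So $\Sigma_F$ holds.

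That (2) implies (3) is clear, since $(e,e,e)\in F$.

Finally, suppose (1) fails, and take any Bayesian net satisfying $\Sigma_F$. Discard key values of probability zero, and fix values $\alpha_1,\alpha_2,\alpha_3$ of the announcements. For $p\in P$, define matrices
\[
A_i(p)[\kappa,\kappa']=\Pr(a_i=\alpha_i\mid k_{i-1}=\kappa,\ k_i=\kappa';\ \text{input }p)\cdot\Pr(k_i=\kappa').
\]
For a word $w=p_1p_2\cdots p_{3n}$ over $P$, put
\[
A(w)=A_1(p_1)A_2(p_2)A_3(p_3)A_1(p_4)\cdots A_3(p_{3n}).
\]
The probability of the fixed announcements under $t$ is $\tr A(t_1t_2t_3)$. Also, because the keys are independent,
\[
\Pr\nolimits_t(k_3=\kappa,\,k_2=\kappa',\,a_1=\alpha_1,\,a_2=\alpha_2)
=\Pr(k_3=\kappa)\cdot\bigl(A_1(t_1)A_2(t_2)\bigr)[\kappa,\kappa'].
\]
The event on the left is observed by agent $3$. By this identity and its rotations, $\Sigma_F$ gives
\[
A_i(p)A_{i+1}(q)=A_i(p')A_{i+1}(q')\quad\text{whenever }(p,q,r),(p',q',r)\in F .
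\]
Hence $A(w)$ is unchanged by the following replacements at any position of $w$:
\begin{equation}\label{eq:rewrite}
pe\leftrightarrow ep,\qquad\qquad pq\leftrightarrow\bar r e\quad\text{for }(p,q,r)\in F.
\end{equation}
Words longer than three do not describe runs of the protocol, but they constrain it nonetheless.

Let $E=A(eee)$ and $Y_p=A(pee)$. By (\ref{eq:rewrite}), $E$ commutes with every $A(w)$, and
\[
Y_p^3=A(ppp)E^2,\qquad\qquad Y_pY_q=Y_{\bar r}E\quad\text{for }(p,q,r)\in F.
\]
The space on which $E$ acts is the direct sum of the kernel $Z_0$ and the image $Z_1$ of a sufficiently high power of $E$. The map $E$ is nilpotent on $Z_0$ and invertible on $Z_1$, and every $A(w)$ preserves both spaces. By the first identity, each $Y_p$ is nilpotent on $Z_0$.

On $Z_1$, put $\rho(p)=Y_pE^{-1}$. Then $\rho(e)=1$, and $\rho(p)\rho(q)=\rho(\bar r)$ for $(p,q,r)\in F$. Applying this to $(\bar r,r,e)\in F$ gives $\rho(\bar r)\rho(r)=1$. So $\rho$ extends to a homomorphism $\Gamma_F\to\mathrm{GL}(Z_1)$. Every finite quotient of its image is a finite quotient of $\Gamma_F$, so Mal'cev's theorem gives $\rho(u)=1$.

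Thus $Y_u$ and $E$ are equal on $Z_1$ and nilpotent on $Z_0$, whence $\t Y_u=\t E$, where $\t$ denotes the trace. The fixed announcements therefore have the same probability under $(u,e,e)$ and $(e,e,e)$. They were arbitrary, so (3) fails.
\end{proof}

\begin{theorem}\label{thm:undec}
On the dag of the triangle, each of the following is undecidable, given a finite set $P$, a set $F\subseteq P^3$ and inputs $t,t^*\in P^3$:
\begin{enumerate}
\item whether $\Sigma_F\pr O_0:t^*\approx t$;
\item whether, in some Bayesian net satisfying $\Sigma_F$, the announcements distinguish $t^*$ from all members of $F$ without error.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a finite presentation and a word $w$. Introduce a generator naming each nonempty prefix of $w$ and of the relators. Using $e$ for the identity, the definitions of these generators and the original relations can all be written in the form $pqr=1$. Let $P$ consist of $e$, the generators and their formal inverses. Let $F$ be the least table containing these triples. Then $\Gamma_F$ is the given group, and $w$ is named by some $u\in P$. Apply Proposition~\ref{prop:table} and Slobodskoi's theorem.
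\end{proof}

\section{Example: Secrecy that Cannot be Made Perfect}\label{sec:example}

Let $P=\{e,p,q,r,s\}$, with the trivial involution. Let $F$ be the least table containing
\[
(p,q,r),\quad(q,p,s),\quad(p,r,s),\quad(r,q,s).
\]
These are the oriented faces of a tetrahedron. Values for any two coordinates have exactly one completion in $F$. The task is to tell the outsider whether the input is in $F$, while satisfying $\Sigma_F$.

\begin{proposition}\label{prop:example}
In every Bayesian net satisfying $\Sigma_F$, the announcements have the same distribution under all inputs. On the other hand, $\Sigma_F\not\vdash O_0:t\approx t^*$ whenever $t\in F$ and $t^*\notin F$.
\end{proposition}

\begin{proof}
In $\Gamma_F$ every generator has square $1$. The first two triples give $r=qp=s$, and the third then gives $p=1$. So $q=r=s$, and the fourth gives $q=1$. Hence $\Gamma_F$ is trivial. Since every pair has a completion, (\ref{eq:rewrite}) turns any word of length three into one of the form $uee$. The first claim follows from Proposition~\ref{prop:table} and its proof.

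For the second, we exhibit a set of statements containing $\Sigma_F$ and closed under the rules. Define a \emph{cluster} of $O$ to be a connected component of the graph whose vertices are the agents $i$ with $a_i\in O$, and whose edges are the keys between them that are not in $O$. Call a cluster $U$ \emph{exposed} if every key between $U$ and another agent is in $O$. Accept $O:t\approx t'$ if, for each exposed cluster $U$, the restrictions $t_U$ and $t'_U$ have the same completions in $F$.

The statements of $\Sigma_F$ are accepted, and R0 and R1 are clear. For R2, an exposed cluster of $O'\subseteq O$ is a union of exposed clusters of $O$, whose inputs can be replaced one cluster at a time. In R3, if $v$ is a key then $O$ has no clusters. If $v=a_i$, the cluster of $i$ is also a cluster of $B$, with the same exposure, so the third premise deals with it. The other clusters are clusters of $O\setminus\{v\}$, and the first premise deals with them. Finally, $\{1,2,3\}$ is an exposed cluster of $O_0$, so $O_0:t\approx t^*$ is not accepted.
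\end{proof}

By Corollary~\ref{cor:amplify}, there is a protocol that an epistemic model checker would certify as anonymous, in which the outsider comes to know the answer with probability at least $1-\varepsilon$. No perfectly anonymous protocol on this dag tells the outsider anything.

Adding one vertex gives a separation with no error probability. Let $b$ have parents $a_1,a_2,a_3$ and an input bit $\beta$, and fix $t^*\notin F$. Require $\Sigma_F$, the statement $\{b\}:(t^*,0)\approx(t^*,1)$, and that $b=\beta$ in every run with $t\in F$. A structured model achieves this: use Theorem~\ref{thm:complete} for the announcements, allow $b$ either value when they rule out all of $F$, and otherwise put $b=\beta$. In a Bayesian net, $\Sigma_F$ and the last requirement force $b=\beta$ under $t^*$ as well, so the requirements are inconsistent.

\section{Key-Sharing Graphs}\label{sec:keys}

The trace in Section~\ref{sec:undec} came from a cycle of keys. Among key-sharing graphs, this is the only source of disagreement.

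\begin{theorem}\label{thm:forest}
Fix a key-sharing graph, and let the agents' finite input sets vary. If the graph is a forest, then $\pr$ and $\kn$ coincide on its dag, and so are decidable. If it has a cycle, then $\pr$ is undecidable on its dag and strictly contains $\kn$.
\end{theorem}

\begin{proof}
Suppose there is a cycle. Choose a chordless one, with agents $1,\dots,n$ and keys $k_1,\dots,k_n$, where agent $i$ holds $k_{i-1},k_i$. Give inputs only to agents $1,2,3$. Regard agents $3,\dots,n$ as one agent, with keys $k_2,k_n$ and announcement $(a_3,\dots,a_n)$, and define $O_0,\dots,O_3$ accordingly. Each remaining key is read by at most one of the three resulting agents. Summing out these keys and the other announcements therefore gives a Bayesian net on the triangle. Conversely, the group protocol extends to the cycle by treating the inputs of agents $4,\dots,n$ as $e$. Given its two end keys, the announcements along a path are uniform subject to their product, so $\Sigma_F$ still holds. Proposition~\ref{prop:table} thus remains true, and $\pr$ is undecidable. It contains $\kn$, which is decidable, so the containment is strict.

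Now suppose the graph is a forest and $z\not\sim_O z'$. We construct a Bayesian net satisfying $\Sigma$ but not $O:z\approx z'$. Let $D=\An(O)$, let $I=\{i\mid a_i\in O\}$, and restrict inputs to $I$.

For each piece $(C,J)$ of $D$ with $J\cap O=\emptyset$ and boundary $B$, and each pair $x\sim_B x'$ with $x_C\neq x'_C$, let $\sigma$ be the permutation of inputs that exchanges $x_C$ and $x'_C$. Its support is the set of agents whose announcements lie in $C$. This set is connected by the keys in $J(\sigma)=J$. Since $\An(B)$ contains no announcements outside $C$, parts (1) and (2) of Proposition~\ref{prop:derived} show that $\sigma$ preserves every $\sim_O$-class. Take $G$ and $H_i$ from Proposition~\ref{prop:group}. For a key $k$, let $L_k$ be generated by the $\sigma$ with $k\notin J(\sigma)$.

Vertices outside $D$ are constant. Each key $k\in D$ consists of a uniform label $\lambda_k\in G/L_k$ and independent fair \emph{pad bits}, as follows. If $k\in O$, there is a separate bit for each endpoint in $I$. If $k\notin O$ and both endpoints are in $I$, there is one bit for both. Otherwise there is none.

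Agent $i\in I$, with input $\xi$, chooses a uniform coset $h_iH_i$. It \emph{accepts} if $(zh_i)_i=\xi$ and $h_iL_k=\lambda_k$ for all its keys. It sets $b_i=0$ if it accepts, and flips a fair coin for $b_i$ otherwise. It announces the sum of $b_i$ and its pad bits modulo $2$. For $U\subseteq I$, the expectation of $(-1)^{\sum_{i\in U}b_i}$ is the probability that all of $U$ accept, also when conditioned on any keys.

From $O$ one can compute $\sum_{i\in I}b_i$. Under $z$, all agents accept with positive probability. If they all accepted under $z'$, Proposition~\ref{prop:group}(2) would give $z'=zg$ for some $g$, contradicting $z\not\sim_O z'$. So $O:z\approx z'$ fails.

It remains to verify each statement $Q:x\approx x'$ of $\Sigma$. We may replace $Q$ by $Q\cap D$. Condition on the keys in $Q$. The announcements of distinct clusters of $Q$, as defined in the proof of Proposition~\ref{prop:example}, are then independent. Consider a cluster $U$, and let $J$ be its set of keys outside $Q$. The pads make its announcements uniform subject to their sum. If $J$ contains a key in $O$, or a key shared with an agent in $I\setminus U$, that sum is uniform too, and we are done.

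Otherwise, $J$ and the announcements of $U$ form a piece of $D$ with interior disjoint from $O$ and boundary contained in $Q$. We may assume $x_U\neq x'_U$, so that there is a generator $\sigma$ for this piece exchanging them. We must show that all of $U$ accept with the same probability under $x$ and $x'$. Up to a factor independent of the input, the probability under $x$ counts the families $(h_iH_i)_{i\in U}$ that give matching labels to the keys within $U$, give the prescribed labels to keys in $Q$, and satisfy $(zh_i)_i=x_i$.

Because the graph is a forest, each such family extends to $I$ with matching labels. Give every other agent the representative $h_i$ of the nearest agent of $U$, or $1$ if it is in a different tree. By Proposition~\ref{prop:group}, the family is $(gH_i)_{i\in U}$ for a unique coset $gH$, where $H=\bigcap_{i\in U}H_i$ is generated by the generators with support disjoint from $U$. These commute with $\sigma$, so $gH\mapsto g\sigma H$ is a well-defined bijection. It preserves the labels of keys outside $J$ and exchanges the inputs $x_U$ and $x'_U$. The two counts are therefore equal.
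\end{proof}

\section{Related Work and Conclusion}\label{sec:concl}

The independencies that follow from a dag alone are characterized by d-separation \cite{GVP}, the tool applied to knowledge in \cite{vdM}. Secrecy statements are a form of context-specific independence \cite{BFGK}, here imposed on marginals of a model with hidden variables. The factorization behind R3 is that of Tian and Pearl \cite{TP}. Its use to transfer secrecy between contexts resembles the rectangle arguments for two-party private computation \cite{Kushilevitz}. Donders, More and Naumov \cite{DMN} axiomatize a different relation for nondeterministic protocols on a dag, namely independence of the values on edges.

Implication for general conditional independence statements was shown undecidable by Herrmann \cite{Herrmann} for relations, and by Li \cite{Li} and K\"uhne and Yashfe \cite{KY} for distributions. The idea of reducing from a word problem comes from that work. There the number of variables grows with the instance. In Theorem~\ref{thm:undec} the dag is fixed, and the group emerges from the transfer matrices of the announcements.

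Halpern and O'Neill \cite{HO} compare nondeterministic and probabilistic secrecy within a given system. Our comparison ranges over all systems on a graph. Protocols in which each party sends a single message to a referee go back to Feige, Kilian and Naor \cite{FKN}, whose parties have common randomness. Closest to Section~\ref{sec:undec} are the minimally interactive protocols of Halevi, Ishai, Kushilevitz and Rabin \cite{HIKR} and of Agarwal, Anand and Prabhakaran \cite{AAP}. The latter authors give a necessary algebraic condition for secure computability and a stronger sufficient one. Theorem~\ref{thm:undec} shows that no decidable exact condition exists for partial functions, perfect privacy and independent pairwise keys.

Several questions remain open. Theorem~\ref{thm:complete} gives knowledge in some run, or with probability close to $1$. It does not decide when a finite model can give that knowledge in \emph{every} run. The models it constructs are very large, although the decision procedure does not need to build them. We have not treated approximate equality of distributions. Finally, Theorem~\ref{thm:forest} determines where the two readings agree only for key-sharing graphs, and it would be useful to have such a classification for all dags.

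\end{document}
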